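# A counting proof of the exact solution of the fully asymmetric Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguilera, Igarashi and Shimazaki used a path integral to compute the order parameters, conditional entropies and entropy production of the kinetic Ising model with independent Gaussian couplings. We give a short rigorous derivation. At every system size, the disorder-averaged law in discrete time is an exact sum of polynomially many restrictions of product measures, so concentration for independent variables yields the mean-field equations. One relative entropy estimate extends the argument to continuous time. This proves the solution on bounded time intervals, with error bounds, for synchronous and asynchronous updates and fields of bounded mean square. For constant fields with a limiting distribution, we obtain the steady-state entropy production by letting first the size and then the time diverge. This requires the magnetization to converge, which we prove in continuous time and for nonnegative mean coupling. The published synchronous formula is confirmed. The asynchronous formula needs a correction to one factor, and we prove the corrected version.

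## Introduction

A spin system with nonreciprocal couplings generally violates detailed balance and keeps dissipating heat after its statistics have stopped changing. The fully asymmetric Sherrington–Kirkpatrick (SK) model is a rare disordered example in which this dissipation can be calculated. Extending the dynamical mean-field theory of Crisanti and Sompolinsky [2], Aguilera, Igarashi and Shimazaki [1] found its magnetization, autocorrelation, forward and reversed conditional entropies, and steady-state entropy production. Their derivation introduces conjugate fields, evaluates a complex integral at a saddle point, and eliminates two auxiliary order parameters. The errors in these steps are not estimated.

Rigorous mean-field limits for such dynamics have mostly been reached in two ways. The first establishes a large deviation principle for the empirical measure of paths and identifies the minimizer of its rate function. It is due to Ben Arous and Guionnet [3] for diffusions, and was carried out by Grunwald [4] for Glauber dynamics and by Moynot and Samuelides [5] for discrete-time networks. The second conditions the Gaussian matrix on the past, one step at a time [7, 8]. Reeves [9] turned this into an explicit coupling for Lipschitz iterations with nondegenerate covariance, and Dandi, Gamarnik, Pernice and Zdeborová [10] extended it to sequential spin updates. More recent work uses filtering and Malliavin calculus for asymmetric diffusions [11], or a Gaussian comparison of whole trajectories for training dynamics [12].

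Here we show that counting is enough for binary spins with independent couplings. Along any prescribed history, the local fields are independent Gaussian vectors whose law depends only on the magnetizations and overlaps of that history. This observation also starts the large deviation proofs, which are the closest earlier work (see [6, Proposition 1 and Theorem 3]). We combine it with the fact that these magnetizations and overlaps take only polynomially many values, as in the method of types [13]. An exponential bound for independent spins then passes directly to the interacting system. No saddle point, rate function, conditioning of the matrix or inversion of a covariance is needed, and one estimate handles the order parameters and both entropies.

We first define the model and its entropies, and prove the identity on which the argument rests. We then state the finite-time solution and the steady state, and compare them with [1]. The two Supplementary Notes complete the proofs using only textbook facts.

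## Results

### The model with synchronous and asynchronous updates

Fix $\beta>0$, $J_0\in\mathbb R$ and $\Delta\ge0$ (written $\Delta J$ in [1]). There are $N\ge2$ spins $s_i(t)=\pm1$. The $N^2$ couplings $J_{ij}$ are independent Gaussians with mean $J_0/N$ and variance $\Delta^2/N$. Put $x_i(t)=\sum_jJ_{ij}s_j(t)$.

Each spin has a clock, and the clocks are independent of each other and of $J$. We treat two cases together.

- **Discrete time** ($\delta=1$). A clock rings at each integer independently with probability $\alpha\in(0,1]$. Synchronous updating is the case $\alpha=1$.
- **Continuous time** ($\delta=0$). A clock is a Poisson process of rate one.

When its clock rings at time $t\ge0$, spin $i$ is redrawn, with fresh randomness, from

$$
w(s\,|\,h)=\frac{e^{\beta sh}}{2\cosh\beta h},\qquad h=\Theta_i(t)+x_i(t). \tag{1}
$$

The new value holds strictly after $t$. We write $t^+$ for $t+1$ in discrete time and for the right limit in continuous time.

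The initial state is deterministic and arbitrary. The external fields are deterministic, measurable in time, and satisfy

$$
\frac1N\sum_i\Theta_i(t)^2\le B^2\qquad\text{for all }t\text{ and }N. \tag{2}
$$

Random initial states and fields that obey (2) and are independent of the couplings and clocks can be treated by conditioning.

The empirical order parameters are $\hat Q=(\hat m,\hat q)$, where

$$
\hat m(t)=\frac1N\sum_is_i(t),\qquad \hat q(t',t)=\frac1N\sum_is_i(t')s_i(t).
$$

The symbols $\mathbb P$ and $\mathbb E$ include the average over $J$.

### Conditional entropies and entropy production

Let $\ell(s,h)=\log(2\cosh\beta h)-\beta sh$, which equals $-\log w(s|h)$ for $s=\pm1$. Let $\mathbb E^{i,t}$ denote expectation given that clock $i$ rings at $t$. In continuous time this means that a ring is inserted at $t$. The forward and reversed conditional entropies per update are

$$
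\begin{aligned}
S_N(t)&=\frac1N\sum_i\mathbb E^{i,t}\,\ell\big(s_i(t^+),\,\Theta_i(t)+x_i(t)\big),\\
S^r_N(t)&=\frac1N\sum_i\mathbb E^{i,t}\,\ell\big(s_i(t),\,\Theta_i(t)+x_i(t^+)\big).
\end{aligned} \tag{3}
$$

Set $\sigma_N=S_N^r-S_N$. In discrete time, $\alpha NS_N(u-1)$ and $\alpha NS_N^r(u-1)$ are the entropies $S_{u|u-1}$ and $S^r_{u|u-1}$ of [1], averaged over couplings and clocks. In continuous time, $N\sigma_N$ is the mean rate of entropy flow to the bath.

As in [1], the steady-state entropy production is the long-time value of this flow. The remaining part of the total entropy production is the change in the Shannon entropy of the spins. It is at most $N\log2$ in absolute value over any interval, so it does not affect long-time averages.

### An exact average over the couplings

Fix a horizon $T$ and a finite set $G$ of times in $[0,T]$ containing $0$. Let $\lfloor t\rfloor$ be the last point of $G$ not after $t$. The *grid dynamics*, with law $\mathbb P^G$, uses $x_i(\lfloor t\rfloor)$ in place of $x_i(t)$ in (1). In discrete time we take $G=\{0,\dots,T\}$, so that $\mathbb P^G=\mathbb P$.

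Let $\hat Q^G$ be the pair of step functions $\hat m(\lfloor t\rfloor)$ and $\hat q(\lfloor t'\rfloor,\lfloor t\rfloor)$. It is determined by at most $|G|^2$ averages of $N$ signs. The set $\mathcal Q$ of its possible values therefore satisfies

$$
|\mathcal Q|\le (N+1)^{|G|^2}. \tag{4}
$$

For $Q=(m,q)\in\mathcal Q$, define a system $\mathbb P_Q$ without interactions. The vectors $(x_i(g))_{g\in G}$ are drawn in advance, independently of each other and of the clocks. They are Gaussian with mean $J_0m(g)$ and covariance $\Delta^2q(g,g')$, a possibly singular Gram matrix. Each spin then follows (1) with $h=\Theta_i(t)+x_i(\lfloor t\rfloor)$.

Let $\omega_i$ record the rings of clock $i$ in $[0,T)$, the path of spin $i$ on $[0,T]$, and the vector $(x_i(g))_{g\in G}$. Under $\mathbb P_Q$ the $\omega_i$ are independent.

**Lemma 1.** *For every nonnegative measurable function $F$ of $(\omega_1,\dots,\omega_N)$,*

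$$
\mathbb E^GF=\sum_{Q\in\mathcal Q}\mathbb E_Q\big[F\,\mathbf 1\{\hat Q^G=Q\}\big]. \tag{5}
$$

*Proof.* Fix the clocks. There are then finitely many spin histories $s$. Put

$$
W(s,x)=\prod_i\ \prod_{\text{rings }t\text{ of }i}w\big(s_i(t^+)\,\big|\,\Theta_i(t)+x_i(\lfloor t\rfloor)\big),
$$

and write $Js=(Js(g))_{g\in G}$. The history $s$ has probability $W(s,Js)$ under $\mathbb P^G$ given $J$, and probability $W(s,x)$ under $\mathbb P_Q$ given $x$. In particular,

$$
\mathbb E^GF=\sum_s\mathbb E_J\big[F(s,Js)\,W(s,Js)\big].
$$

In each term $s$ is deterministic. Hence $Js$ is Gaussian with independent rows, and has exactly the law of $x$ under $\mathbb P_Q$ for $Q=\hat Q^G(s)$. That term therefore equals $\mathbb E_Q[F\,\mathbf 1\{\text{the history is }s\}]$. Group the histories by $Q$ and average over the clocks. ∎

Identity (5) replaces the generating functional of [1]. The finite sum over $Q$ takes the place of the integral over order parameters.

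### Solution of the model

Let $A$ and $A'$ be independent copies of the time elapsed since a clock last rang. Thus $\mathbb P(A=k)=\alpha(1-\alpha)^{k-1}$ for $k\ge1$ in discrete time, and $A$ is exponential with mean one in continuous time. For synchronous updates, $A=A'=1$.

Call $Q=(m,q)$ *admissible* if $m$ and $q$ are measurable with values in $[-1,1]$, $q$ is symmetric, and $q(t,t)=1$. For such a pair, put

$$
X(t)=J_0m(t)+\Delta Z_t,\qquad
Y_i(t)=\begin{cases}\tanh\beta\big(\Theta_i(t)+X(t)\big),&t\ge0,\\ s_i(0),&t<0.\end{cases}
$$

Here $Z_{t'}$ and $Z_t$ are standard jointly Gaussian variables with correlation $q(t',t)$. No formula involves more than two of them, so $q$ need not be positive semidefinite. Brackets $\langle\cdot\rangle$ average over these Gaussians, over $A$ and $A'$, and over a uniformly chosen site, whose index we omit.

The mean-field equations are, for $0\le t'\le t$,

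$$
\begin{aligned}
m(t)&=\langle Y(t-A)\rangle,\\
q(t',t)&=\mathbb P(A>t-t')+\big\langle\mathbf 1_{A\le t-t'}\,Y(t'-A')\,Y(t-A)\big\rangle.
\end{aligned} \tag{6}
$$

The corresponding entropies are

$$
\begin{aligned}
S(t)=\Big\langle&\log2\cosh\beta\big(\Theta(t)+X(t)\big)-\beta\big(\Theta(t)+J_0m(t)\big)Y(t)\\
&-\beta^2\Delta^2\big(1-Y(t)^2\big)\Big\rangle,
\end{aligned} \tag{7}
$$

$$
\begin{aligned}
S^r(t)=\Big\langle&\log2\cosh\beta\big(\Theta(t)+X(t+\delta)\big)-\beta\big(\Theta(t)+J_0m(t+\delta)\big)Y(t-A)\\
&-\beta^2\Delta^2\,q(t-A,t+\delta)\big(1-Y(t-A)^2\big)\Big\rangle.
\end{aligned} \tag{8}
$$

The last term of (8) is zero when $A>t$, because then $Y(t-A)^2=1$.

**Theorem 1.** *Assume (2). Equations (6) have a unique admissible solution. For every $T$ there is a constant $K$, depending only on $T,\beta,J_0,\Delta,B$ and $\alpha$, such that for all times $0\le t'\le t\le T$,*

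$$
\mathbb E|\hat m(t)-m(t)|+\mathbb E|\hat q(t',t)-q(t',t)|+|S_N(t)-S(t)|+|S_N^r(t)-S^r(t)|\le K\varepsilon_N .
$$

*Here $\varepsilon_N=(N^{-1}\log N)^{1/2}$ in discrete time and $\varepsilon_N=(N^{-1}\log N)^{1/6}$ in continuous time.*

The proof is in Supplementary Note 1. Lemma 1 shows that $\hat Q$ nearly solves (6), and a contraction estimate shows that a near solution is close to the solution.

For synchronous updates, write $\bar h_{i,u}(z)=\Theta_i(u-1)+J_0m_{u-1}+\Delta z$. Then (6) becomes

$$
m_u=\frac1N\sum_i\mathbb E\tanh\beta\bar h_{i,u}(Z),\qquad
q_{u,v}=\frac1N\sum_i\mathbb E\big[\tanh\beta\bar h_{i,u}(Z)\,\tanh\beta\bar h_{i,v}(Z')\big]
$$

for distinct $u,v\ge1$, where $Z$ and $Z'$ have correlation $q_{u-1,v-1}$. These recursions, together with (7) and (8) at $t=u-1$, are the solution given in [1].

In continuous time, put

$$
q^1(t',t)=\int_{-\infty}^{t'}e^{-(t'-r)}\langle Y(r)Y(t)\rangle\,dr .
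$$

The second equation in (6) then reads $q(t',t)=e^{-(t-t')}+\int_{t'}^te^{-(t-r)}q^1(t',r)\,dr$. Differentiation gives the asynchronous equations of [1] in the region $0<t'<t$:

$$
\dot m=\langle Y(t)\rangle-m,\qquad
\partial_tq=q^1-q,\qquad
\partial_{t'}q^1=\langle Y(t')Y(t)\rangle-q^1. \tag{9}
$$

They hold almost everywhere in this region, and everywhere in it if the fields are continuous.

### Steady-state entropy production

Suppose now that the fields are constant in time and that the empirical law of $(\Theta_i,s_i(0))$ converges weakly to a law $\nu$. From here on, site averages are taken with respect to $\nu$. Given a number $m_*$, define

$$
y(z)=\tanh\beta(\Theta+J_0m_*+\Delta z),\qquad \Phi(c)=\langle y(Z)y(Z')\rangle,\qquad \gamma=\langle1-y(Z)^2\rangle,
$$

where $Z$ and $Z'$ have correlation $c$. Note that $\gamma=1-\Phi(1)>0$.

**Theorem 2.** *Under these assumptions and (2), the quantities $\hat m,\hat q$ (in mean) and $S_N,S^r_N$ converge at fixed times, as $N\to\infty$, to the values given by (6)–(8) for the law $\nu$. If time is continuous, or if $J_0\ge0$, then $m(t)$ has a limit $m_*$ as $t\to\infty$. Whenever this limit exists, the following hold.*

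*(a) The magnetization satisfies $m_*=\langle y(Z)\rangle$.*

*(b) The limit $C(r)=\lim_{t\to\infty}q(t,t+r)$ exists for every lag $r\ge0$. It is the only measurable solution with values in $[-1,1]$ of*

$$
1-C(r)=\mathbb E\Big[\mathbf 1_{A\le r}\big(1-\Phi(C(r-A+A'))\big)\Big]. \tag{10}
$$

*As $r\to\infty$, $C(r)$ tends to the unique fixed point $q_*$ of $\Phi$ in $[0,1]$.*

*(c) The steady-state entropy production per update is*

$$
\sigma:=\lim_{t\to\infty}\lim_{N\to\infty}\sigma_N(t)=\beta^2\Delta^2\,\gamma\,\big(1-\mathbb E\,C(A+\delta)\big). \tag{11}
$$

*It is positive if $\Delta>0$.*

The proof is in Supplementary Note 2. The equations for $m_*$ and $q_*$ do not involve the clocks, so they are the same for every update rule.

For synchronous updates, (10) is solved by $C(r)=q_*$ for all $r\ge1$. Equation (11) then gives the central formula of [1]:

$$
\sigma=\beta^2\Delta^2(1-q_*)\,\big\langle1-\tanh^2\beta(\Theta+J_0m_*+\Delta Z)\big\rangle. \tag{12}
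$$

For example, with zero fields and $m_*=0$ we have $q_*=0$. Integration by parts gives $\sigma=\beta\Delta\,\mathbb E[Z\tanh(\beta\Delta Z)]$, which grows like $\sqrt{2/\pi}\,\beta\Delta$. This is the large dissipation that [1] reports for disordered dynamics at low temperature.

Convergence of $m(t)$ can fail in discrete time when $J_0<0$. With zero fields and synchronous updates, reversing the sign of $J_0$ replaces $m(t)$ by $(-1)^tm(t)$, so an ordered state becomes a cycle of period two.

### The asynchronous entropy production rate

In continuous time, (11) and (10) give

$$
\sigma=\beta^2\Delta^2\gamma\Big(1-\int_0^\infty e^{-r}C(r)\,dr\Big),\qquad
C'(r)=-C(r)+\mathbb E\,\Phi(C(r+A)),\quad C(0)=1. \tag{13}
$$

This differs from the rate printed in [1]. There the integral is replaced by $\lim_{a\downarrow0}q(t+a,t-a)$, and $q$ is said to jump at equal times. The autocorrelation has no such jump. A spin changes only when its clock rings, so $1-q(t',t)\le2|t-t'|$. With the true autocorrelation the printed expression is zero, whereas $\sigma>0$ for $\Delta>0$. It must therefore be replaced by (13). Likewise, for $0<\alpha<1$, the term $q_{u,u-2}$ in [1] must be replaced by $\mathbb E\,C(A+1)$.

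The jump appears in [1] because the last two equations of (9) are integrated in the opposite region $t'>t$. At stationarity this leads to

$$
q(r)=\mathbb E\,q^1(r+A),\qquad (q^1)'(r)=-q^1(r)+\Phi\big(\mathbb E\,q^1(r+A)\big),\qquad q^1(0)=1 .
$$

This is (13) with $q^1$ in the role of $C$ and the average moved inside $\Phi$. The two prescriptions would coincide for affine $\Phi$, which may explain the agreement with simulations reported in [1].

## Discussion

The argument uses two features of the model. Independent Gaussian rows make the weight of a prescribed history factorize, and binary spins make the number of overlap matrices polynomial. In discrete time these facts reduce the thermodynamic limit to Hoeffding's inequality. The entropies are averages of single-site observables, so the same estimate covers them.

The methods of [3–12] do more in other directions, including continuous spins, symmetric couplings, full large deviation principles and sharper rates. Our error bounds are not claimed to be optimal. As in [1], the size diverges before the time, and we make no claim about the opposite order. The phase diagrams and the peaks of entropy production in [1] come from evaluating the solution, and we have not repeated that analysis.

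## Supplementary Note 1: Proof of Theorem 1

Constants $K$ and $c>0$ may change from line to line, and depend only on the parameters listed in the theorem. We use four standard facts. The last two are needed only in continuous time.

**(F1)** Let $Z,Z'$ be standard Gaussians with correlation $\rho$, and let $f,g$ be smooth and bounded with bounded derivatives. The formulas of Stein, Price and Mehler [17, 18] state that

$$
\mathbb E[Z'f(Z)]=\rho\,\mathbb Ef'(Z),\qquad
\frac{d}{d\rho}\mathbb E[f(Z)g(Z')]=\mathbb E[f'(Z)g'(Z')],\qquad
\mathbb E[f(Z)f(Z')]=\sum_{k\ge0}f_k^2\rho^k,
$$

where the $f_k$ are the coefficients of $f$ in the orthonormal Hermite basis.

**(F2)** Let $\|\xi\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{\xi^2/a^2}\le2\}$. For independent $\xi_i$, Hoeffding's inequality gives $\|\sum_i(\xi_i-\mathbb E\xi_i)\|_{\psi_2}^2\le K\sum_i\|\xi_i\|_{\psi_2}^2$ with $K$ universal [15, Proposition 2.6.1 and Lemma 2.6.8].

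**(F3)** For probability laws $P,P'$ and $\xi\ge0$, we have $\mathbb E_P\xi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\xi$, where KL is the relative entropy [16, Appendix 1].

**(F4)** An $N\times N$ matrix of independent standard Gaussians has mean squared operator norm at most $KN$ [15, Theorem 4.4.5]. Hence $\mathbb E\|J\|_{\rm op}^2\le K$.

Fix the time $t_0$ at which the entropies are to be evaluated, and increase $T$ by one so that $t_0+\delta\le T$. In discrete time keep $G=\{0,\dots,T\}$. In continuous time take

$$
G=\{0,T/n,2T/n,\dots,T\}\cup\{t_0\},\qquad n=\big\lceil(N/\log N)^{1/3}\big\rceil .
$$

In that case let $R_t$ be the total number of rings in $[\lfloor t\rfloor,t)$. It is independent of $J$, has mean at most $NT/n$, and bounds the number of spins that differ between times $\lfloor t\rfloor$ and $t$.

### (i) Site averages

**Lemma 2.** *Let $\phi_i=\phi_i(\omega_i)$ satisfy $|\phi_i|\le K(1+|\Theta_i(t_0)|+|x_i(g)|)$ for some $g\in G$. Put*

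$$
\bar\phi=\frac1N\sum_i\phi_i,\qquad \Psi(Q)=\mathbb E_Q\bar\phi,\qquad D=\bar\phi-\Psi(\hat Q^G).
$$

*Then $\mathbb E|D|\le K\varepsilon_N$ under the true dynamics.*

*Proof.* Under $\mathbb P_Q$ the $\phi_i$ are independent, and $x_i(g)$ is Gaussian with variance $\Delta^2$ and mean at most $|J_0|$ in absolute value. By (F2) and (2), $\mathbb E_Q\exp\big(cN(\bar\phi-\Psi(Q))^2\big)\le2$, with $c$ independent of $Q$ and $G$. Apply Lemma 1, drop the indicators, and use (4):

$$
\mathbb E^Ge^{cND^2}\le\sum_{Q\in\mathcal Q}\mathbb E_Q\,e^{cN(\bar\phi-\Psi(Q))^2}\le2(N+1)^{|G|^2}. \tag{S1}
$$

In discrete time $\mathbb P^G=\mathbb P$, and Jensen's inequality finishes the proof.

In continuous time, regard $\mathbb P$ and $\mathbb P^G$ as laws of the couplings, clocks and history. They differ only in the probabilities of the successive draws. Since $(\log\cosh)''\le1$,

$$
\mathrm{KL}\big(w(\cdot|h)\,\|\,w(\cdot|h')\big)\le\tfrac12\beta^2(h-h')^2 .
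$$

Sum this over the rings, using the chain rule for relative entropy. The clocks have rate one and the paths are left-continuous and adapted, so the expected sum equals an expected time integral. With (F4),

$$
\mathrm{KL}(\mathbb P\|\mathbb P^G)\le\frac{\beta^2}2\int_0^T\mathbb E\big|J\big(s(t)-s(\lfloor t\rfloor)\big)\big|^2dt
\le2\beta^2\int_0^T\mathbb E\|J\|^2_{\rm op}\;\mathbb ER_t\,dt\le\frac{KN}n .
$$

Now (F3) and (S1) give $\mathbb ED^2\le K\big(n^{-1}+n^2N^{-1}\log N\big)\le K\varepsilon_N^2$. ∎

### (ii) Stability of the equations

Write (6) as $Q=\mathcal MQ$. The map $\mathcal M$ preserves admissibility, and $\mathcal MQ$ on $[0,T]$ depends only on $Q$ on $[0,T]$. For pairs that may be random, set

$$
\|Q\|=\sup_{0\le t'\le t\le T}e^{-\kappa t}\max\big\{\mathbb E|m(t)|,\ \mathbb E|q(t',t)|\big\}.
$$

Let $L=\beta|J_0|+\beta^2\Delta^2$. By differentiation and (F1), both $\langle Y(r)\rangle$ and $\langle Y(r')Y(r)\rangle$ are $L$-Lipschitz in each of $m(r')$, $m(r)$ and $q(r',r)$. Factors at negative times do not depend on $Q$. In (6), the latest time at which $Q$ is evaluated is $t-A$. Hence, for admissible $Q_1$ and $Q_2$,

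$$
\|\mathcal MQ_1-\mathcal MQ_2\|\le3L\,\mathbb E[e^{-\kappa A}]\,\|Q_1-Q_2\|\le\tfrac12\|Q_1-Q_2\|, \tag{S2}
$$

where we have fixed $\kappa$ large, using $A>0$. Banach's fixed point theorem gives a unique deterministic solution $Q^\circ$ on every interval $[0,T]$, and therefore for all times.

### (iii) Order parameters

Fix $Q\in\mathcal Q$ and work under $\mathbb P_Q$, identifying $X(r)$ at site $i$ with $x_i(\lfloor r\rfloor)$. Extend the clocks to negative times, where their rings have no effect. Let $t-A$ be the last ring of clock $i$ strictly before $t$. Given the clock and $x_i$, the spin $s_i(t)$ has mean $Y_i(t-A)$.

Let $t'\le t$. If $A>t-t'$, the clock is silent on $[t',t)$ and $s_i(t')s_i(t)=1$. Otherwise $s_i(t)$ comes from a later draw than $s_i(t')$. The two spins are then conditionally independent, with means $Y_i(t-A)$ and $Y_i(t'-A')$. Here $A'$ depends only on the clock before $t'$, so it is independent of the rings in $[t',t)$.

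Thus, for $\phi_i=s_i(t)$ and $\phi_i=s_i(t')s_i(t)$, the values $\Psi(Q)$ are the two components of $\mathcal MQ$. Lemma 2 gives

$$
\|\hat Q-\mathcal M\hat Q^G\|\le K\varepsilon_N .
$$

The difference $\|\hat Q^G-\hat Q\|$ is zero in discrete time. In continuous time it is at most $4\sup_t\mathbb ER_t/N\le K\varepsilon_N$. By (S2),

$$
\|\hat Q^G-Q^\circ\|\le K\varepsilon_N+\|\mathcal M\hat Q^G-\mathcal MQ^\circ\|\le K\varepsilon_N+\tfrac12\|\hat Q^G-Q^\circ\| .
$$

It follows that

$$
\|\hat Q^G-Q^\circ\|+\|\hat Q-Q^\circ\|\le K\varepsilon_N, \tag{S3}
$$

which proves the bounds for $\hat m$ and $\hat q$.

### (iv) Entropies

Write $t=t_0$ and $h_i=\Theta_i(t)+x_i(t)$. Since $\ell$ is affine in its first argument, averaging over the new spin in (3) gives $S_N(t)=\mathbb E\bar\phi$ with $\phi_i=\ell(\tanh\beta h_i,h_i)$. For this choice,

$$
\Psi(Q)=\big\langle\ell\big(Y(t),\,\Theta(t)+X(t)\big)\big\rangle. \tag{S4}
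$$

For the reversed entropy, take

$$
\phi_i=\begin{cases}
\alpha^{-1}\,\mathbf 1\{i\text{ rings at }t\}\;\ell\big(s_i(t),\Theta_i(t)+x_i(t+1)\big)&\text{in discrete time},\\
\ell(s_i(t),h_i)&\text{in continuous time}.
\end{cases}
$$

In discrete time $S_N^r(t)=\mathbb E\bar\phi$. In continuous time a ring of clock $i$ changes $x_i$ by at most $2|J_{ii}|$, and $|\partial_h\ell|\le2\beta$. The same equality therefore holds up to an error $4\beta\,\mathbb E|J_{11}|\le KN^{-1/2}$. Under $\mathbb P_Q$, a ring at $t$ is independent of $(s_i(t),x_i)$, so in both cases

$$
\Psi(Q)=\big\langle\ell\big(Y(t-A),\,\Theta(t)+X(t+\delta)\big)\big\rangle. \tag{S5}
$$

All these observables satisfy the hypothesis of Lemma 2, because $|\ell(s,h)|\le\log2+2\beta|h|$ for $|s|\le1$.

By (F1), $\langle Z_rY(r')\rangle=\beta\Delta\,q(r',r)\langle1-Y(r')^2\rangle$ for $r'\ge0$, and the left side vanishes for $r'<0$. This turns (S4) and (S5) into the expressions (7) and (8), evaluated at $Q$. For each value of $A$, those expressions are Lipschitz in the finitely many values of $m$ and $q$ that they contain, with a constant controlled by (2). By Lemma 2 and (S3), each entropy differs from its value at $Q^\circ$ by at most $K\varepsilon_N$. ∎

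## Supplementary Note 2: Proof of Theorem 2

### (i) The limit of large size

Let $\mathcal M_N$ and $\mathcal M_\nu$ be the maps defined by the empirical site law and by $\nu$. Estimate (S2) holds for both, so their fixed points satisfy

$$
\|Q_N-Q_\nu\|\le2\|\mathcal M_NQ_\nu-\mathcal M_\nu Q_\nu\| .
$$

The right side tends to zero, because the integrands in (6) are uniformly bounded and uniformly Lipschitz in $(\Theta,s(0))$.

The expressions (7) and (8) are Lipschitz in $Q$, as noted above. Their integrands are continuous and grow at most linearly in $\Theta$, and (2) gives uniform integrability. They therefore converge as well, and Theorem 1 proves the first assertion.

### (ii) Magnetization

Put $M(a)=\langle\tanh\beta(\Theta+J_0a+\Delta Z)\rangle$. The first equation in (6) gives

$$
m(t+1)=(1-\alpha)m(t)+\alpha M(m(t))\qquad\text{or}\qquad \dot m=M(m)-m .
$$

If $J_0\ge0$, the recursion iterates a nondecreasing map, so its orbits are monotone. Solutions of the scalar autonomous differential equation are monotone for every $J_0$. In both cases $m(t)$ is bounded and hence converges. Any limit satisfies $m_*=M(m_*)$, which is (a).

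### (iii) Autocorrelation

By (F1), $\Phi$ is continuous and nondecreasing on $[-1,1]$, and is a power series with nonnegative coefficients summing to $1-\gamma<1$. In particular it is nonnegative and convex on $[0,1]$, and

$$
\Phi(c)\ge(1-\gamma)c>c\qquad\text{for }-1\le c<0. \tag{S6}
$$

The convex function $\Phi(c)-c$ is nonnegative at $0$ and negative at $1$. It therefore has exactly one zero $q_*$ in $[0,1]$, and is positive before $q_*$ and negative after it.

Write (10) as $C=\Lambda C$. The map $\Lambda$ preserves order. The following comparison is an instance of Krasnosel'skii's argument for concave operators [14].

**Lemma 3.** *Let $U\le V$ be measurable functions of the lag with values in $[-1,1]$. If $U\ge\Lambda U$ and $V\le\Lambda V$, then $U=V\ge0$.*

*Proof.* From $U\ge\Lambda U$ we get $\inf U\ge\Phi(\inf U)$, so $U\ge0$ by (S6). Consequently $1-U\le1-\Lambda U\le p$, where $p(r)=\mathbb P(A\le r)$.

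Let $\theta$ be the largest number in $[0,1]$ such that $1-V\ge\theta(1-U)$ everywhere. Then $V\le\theta U+(1-\theta)$, and monotonicity and convexity give

$$
1-\Phi(V)\ge\theta\big(1-\Phi(U)\big)+(1-\theta)\gamma .
$$

Inserting this in the right side of (10) yields

$$
1-V\ge1-\Lambda V\ge\theta(1-\Lambda U)+(1-\theta)\gamma p\ge\big(\theta+(1-\theta)\gamma\big)(1-U).
$$

Since $\gamma>0$, maximality forces $\theta=1$. Thus $V\le U$. ∎

Let $U(r)$ and $V(r)$ be the lower and upper limits of $q(t,t+r)$ as $t\to\infty$. They are measurable, since in continuous time the integral form of (9) makes $q(t,t+r)$ 2-Lipschitz in $r$. Because $m(t)\to m_*$, for fixed $a\le r$ and $a'$ we have

$$
\langle Y(t-a')\,Y(t+r-a)\rangle-\Phi\big(q(t-a',t+r-a)\big)\longrightarrow0 .
$$

Fatou's lemma in (6), with the continuity and monotonicity of $\Phi$, gives $U\ge\Lambda U$ and $V\le\Lambda V$. By Lemma 3 the limit $C=U=V$ exists, is nonnegative, and solves (10). Applying the lemma to the minimum and maximum of two solutions proves uniqueness.

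Now let $c_-$ and $c_+$ be the lower and upper limits of $C(r)$ as $r\to\infty$. Fatou's lemma in (10) gives $c_-\ge\Phi(c_-)$ and $c_+\le\Phi(c_+)$. Hence $c_+\le q_*\le c_-$, which completes (b).

### (iv) Entropy production

Let $t\to\infty$ in (7) and (8), using dominated convergence. The first terms have the same limit, and so do the second terms. The third terms tend to $-\beta^2\Delta^2\gamma$ and $-\beta^2\Delta^2\gamma\,\mathbb EC(A+\delta)$, respectively. Subtracting gives (11).

Finally, (10) implies $1-C(r)\ge\gamma\,\mathbb P(A\le r)>0$ at every positive lag. Thus $\sigma>0$ when $\Delta>0$. ∎
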